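\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}

\title{Setup-time variability and a cube-root law in server farms that cancel the longest remaining setup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A server farm that switches idle servers off starts many setups that later prove unnecessary. In the batch-service model of Le-Anh and Phung-Duc, the setup with the longest remaining time is then cancelled, and their simulations suggest that variable setup times are beneficial. We analyze this rule, with remaining times known to the controller, for Poisson arrivals, exponential services, any fixed batch size and any positive setup time with finite mean. We assume that the offered load $R$ is large, and either that servers are unlimited or that utilization is bounded away from one and a setup lasts on average less than $R^{1/2-\delta}$ service times. We determine one plus the mean queue length up to constant factors that depend on neither the setup distribution nor the batch size. The answer depends on the distribution through one explicit time scale. When this scale is much shorter than a service and much longer than the time between batches, the queue length is asymptotically the maximum of a Brownian motion with an explicit concave trend, and no cancellation rule has an asymptotically smaller mean. With $c$ servers, fixed utilization and a fixed exponential setup distribution, the mean numbers of waiting batches and of servers in setup grow like $c^{1/3}$, with an explicit constant. Every policy that does not see remaining setup times has on average at least of order $c^{1/2}$ waiting batches, setup servers and idle servers in total. Finally, variability helps, up to a constant factor, in the sense of the convex order, whereas a larger coefficient of variation can be worse by an unbounded factor.
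\end{abstract}

\begin{keyword}
Queueing analysis \sep General setup times \sep Batch services \sep Setup cancellation \sep Convex order
\end{keyword}

\end{frontmatter}

\section{Introduction}

Switching off an idle server saves power, but the server must go through a setup before it can work again. Jobs wait during the setup, and the server draws power without serving them. In a large farm a further effect appears. A busy server often finishes first and takes over the work for which a setup was started, so one of the setups in progress can be cancelled. If setup times are random, it matters which one.

Le-Anh and Phung-Duc \cite{source} study this situation in the M/M/$c$/SET--BATCH queue, where each of $c$ servers processes $b$ jobs at a time. Their model cancels the setup with the longest remaining time. We call this the LRS (longest remaining setup) rule. They solve a Markov chain for exponential setups and simulate deterministic, Erlang and hyperexponential setups. In these experiments both delay and power consumption fall as the coefficient of variation of the setup time grows. This is the opposite of what happens with one server, and it raises three questions. Which feature of the setup distribution determines performance? In what sense does variability help? How good is the LRS rule?

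We answer these questions for large farms. We read the rule literally, so that the controller knows the remaining setup times. The model is then not the usual two-dimensional Markov chain, even for exponential setups. In that chain every setup ends at the same rate whatever has happened before, which describes cancellation without regard to remaining times. Under LRS every batch draws a new setup time and the slow draws are discarded. We shall see that this selection changes the order of magnitude of the queue.

Take the mean service time as the time unit. Let $R$ be the offered load, $S$ a setup time, $G(t)=\E[(t-S)^+]$, and $Q$ the stationary number of waiting batches. Define the \emph{selection time} $T$ by
\begin{equation}\label{eq:T}
R\,G(T)=\sqrt{R\min(T,1)}.
\end{equation}
Our results on LRS hold for large $R$ under Assumption A of Section~\ref{sec:assume}: either $c=\infty$, or $R/c$ is bounded away from one and $1+\E[S]\le R^{1/2-\delta}$. The contributions are as follows.

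1. For every setup distribution and batch size, $1+\E[Q]$ is within a constant factor of $\sqrt{RT\max(T,1)}$. The same holds for one plus the mean number of servers in setup (Theorem~\ref{th:order}).

2. If $T\to0$ and $RT\to\infty$, then $Q$ is asymptotically distributed as
\[
\max_{v\ge0}\bigl\{\sqrt{1+1/b}\;B(Rv)-R\,G(v)\bigr\},
\]
where $B$ is a standard Brownian motion, and the means agree asymptotically (Theorem~\ref{th:limit}). For exponential setups with a fixed rate $\alpha$, this gives $\E[Q]\sim0.6955\ldots\times\bigl((1+1/b)^2R/\alpha\bigr)^{1/3}$.

3. In the same regime, LRS asymptotically minimizes $\E[Q]$ among cancellation rules. Its combined delay and energy overhead is within a constant factor of that of any policy that starts at most one setup per batch on average, including delayoff policies. If the setup hazard rate is bounded, every policy that does not see remaining times has overhead at least of order $\sqrt R$ (Theorem~\ref{th:opt}).

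4. Making $S$ larger in the convex order cannot increase $1+\E[Q]$ by more than a constant factor. For fixed distributions and fixed utilization, the factor is asymptotically at most one if the support of the more variable distribution reaches zero. No such statement holds for the coefficient of variation (Corollary~\ref{cor:var}).

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:path} gives the sample-path formula behind the analysis. The main theorems are in Section~\ref{sec:perf}, examples in Section~\ref{sec:ex}, and conclusions in Section~\ref{sec:concl}. Proofs are collected in the appendices.

\section{Related works}\label{sec:related}

\subsection{Exponential setup times}
Gandhi et al.\ \cite{gandhi10} analyzed several server farms with exponential setups, including one with infinitely many servers. Exact algorithms for the M/M/$c$/Setup chain are given in \cite{gandhi13,phung17} and are extended to batch services in \cite{source}. Many-server results such as \cite{maccio,mukherjee} show that waiting times and relative energy waste vanish under suitable policies. None of these analyses uses remaining setup times.

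\subsection{Deterministic and general setup times}
Welch \cite{welch} treated one server with a general setup time. Hong and Scully \cite{hong} bound the suboptimality of the Gittins policy in multi-server queues with general setup times.

The closest results are those of Williams et al.\ \cite{williams22,williams25} for a deterministic setup time $\beta$ and $b=1$. For $R\ge100$ and $\beta\ge100$, they prove in \cite{williams25} that $\E[Q]$ has the order of $\beta\sqrt R+1/(1-R/c)$. They also remark that setup variability can be an advantage when there are several servers. With deterministic setups, LRS cancels the newest setup, as their model does, and Theorem~\ref{th:order} recovers the order $\beta\sqrt R$. Their result covers finite-$c$ cases outside Assumption A. Our lower bound for large $T$ follows their picture of a cycle, in which the number of busy servers falls about $\sqrt R$ below $R$ and a queue builds up before it recovers. We know of no earlier analysis of LRS with random setup times.

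\subsection{Reflection formulas and Brownian maxima}
Lemma~\ref{lem:path} is a formula of Loynes type \cite{loynes}. Writing one such formula for each set of top-priority customers is a known device for deadline-based queues; see Atar et al.\ \cite{atar}. Here the customers are the setups, and serving a customer means cancelling it. The additional difficulty is feedback, because completed setups change the rate of cancellations.

The maximum of Brownian motion minus a parabola is a classical source of cube-root asymptotics \cite{groeneboom,janson}. Janson et al.\ \cite[Theorem 2.6]{janson} express its mean as a series over the zeros of the Airy function and compute
\begin{equation}\label{eq:airy}
\kappa:=\E\Bigl[\max_{x\ge0}\{B(x)-x^2/2\}\Bigr]=0.6955289995\ldots
\end{equation}

\section{Model}\label{sec:model}

Jobs arrive as a Poisson process with rate $\lambda$, and every $b$ consecutive jobs form a batch. Batches are served in order by $c\le\infty$ servers, with exponential service times of mean one. We write $R=\lambda/b$, $r=\sqrt R$ and $\sigma^2=1+1/b$, and assume $1\le R<c$. Setup times are independent copies of a positive random variable $S$ with distribution function $F$ and mean $\beta<\infty$. Thus $G(t)=\int_0^tF(u)\,du$.

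Let $N(t)$ be the number of complete batches in the system, $Z(t)$ the number of busy servers, $Q(t)=N(t)-Z(t)$, and $Y(t)$ the number of servers in setup. Paths are right-continuous. We generate services by an independent unit-rate Poisson measure $\Pi$ on $\mathbb R\times(0,\infty)$: a service ends at time $t$ if $\Pi$ has a point $(t,x)$ with $x\le Z(t-)$.

\subsection{M/M/$c$/SET--BATCH with LRS cancellation}
Batch $k$ is formed at time $a_k$ and carries an independent mark $S_k$ with distribution $F$. If it finds $N<c$, an off server starts a setup that is scheduled to end at $a_k+S_k$. A server that finishes its setup takes the first waiting batch. A server that finishes a service switches off if $Q=0$, and otherwise takes the first waiting batch. If setups then outnumber waiting batches, one setup is cancelled at once. Hence
\[
Z(t)+Y(t)=M(t):=\min(N(t),c).
\]
A \emph{cancellation rule} chooses which setup to cancel. LRS chooses the one with the latest scheduled end.

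\begin{lemma}\label{lem:stable}
Under LRS the system regenerates whenever it contains no jobs, and the mean cycle length is finite.
\end{lemma}

We work with the stationary version on the whole time axis, and omit the time argument for stationary quantities.

\subsection{Other policies}
A \emph{policy} may start and cancel setups at any time, keep servers idle, and switch idle servers off. It does not anticipate arrivals or service completions, and the duration of a new setup is independent of the past. It may know the remaining times of the setups in progress. We call it \emph{blind} if it learns a duration only when that setup ends.

We consider only policies and cancellation rules under which the system and its input are jointly stationary. Flow balance then gives $\E[Z]=R$. With $I$ denoting the number of idle servers that are on, the \emph{overhead} of a policy is
\[
O=\E[Q]+\E[Y]+\E[I].
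\]

\subsection{The selection time and the standing assumption}\label{sec:assume}
The function $G$ is convex with $G(0)=0$, so $G(xt)\ge xG(t)$ for $x\ge1$. Consequently $G(t)/\sqrt{\min(t,1)}$ increases continuously from $0$ to $\infty$, strictly where it is positive, and \eqref{eq:T} has a unique solution $T>0$. Put
\[
h=R\,G(T),\qquad H=\max(T,1),\qquad q=hH=\sqrt{RT\max(T,1)}.
\]
Since $G(T)\le T$, we have $RT\ge1$ and $h\ge1$. Convexity gives $R\,G(H)\ge r$.

Among the setups drawn in a window of length $t$, on average $R\,G(t)$ are scheduled to end inside the window. The right side of \eqref{eq:T} is the typical fluctuation of demand over such a window. So $T$ is the time that the fastest draws need to cover one fluctuation.

\medskip
\noindent\textbf{Assumption A.} \emph{Either $c=\infty$, or $R/c\le\bar\rho$ and $1+\beta\le R^{1/2-\delta}$, where $\bar\rho\in(0,1)$ and $\delta>0$ are fixed.}
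\medskip

The symbols $K$ and $R_0$ denote positive constants that may change from line to line. They are absolute when $c=\infty$ and in statements that do not use Assumption A. Otherwise they depend only on $\bar\rho$ and $\delta$. They never depend on $F$, $b$ or $\lambda$.

\section{The sample-path formula}\label{sec:path}

For $s\le t$ let
\[
C(s,t)=\#\{k:\ a_k>s,\ a_k+S_k\le t\}.
\]
This quantity depends only on the input. Let $C^*(s,t)$ count those of these batches that started a setup, whether or not it was later cancelled, and put
\[
V(s,t)=M(s)+C^*(s,t).
\]
Then $V(s,t)\le N(s)+C(s,t)$, with equality if $N<c$ throughout $[s,t]$.

\begin{lemma}\label{lem:path}
Under every cancellation rule, $Z(t)\le V(s,t)$ for all $s\le t$. Under LRS,
\begin{equation}\label{eq:path}
Z(t)=\min_{s\le t}V(s,t).
\end{equation}
\end{lemma}

For $c=\infty$, \eqref{eq:path} reads $Q(t)=\max_{s\le t}\{N(t)-N(s)-C(s,t)\}$. This is not yet a solution, because $N$ has drift $R-Z$. The next two lemmas control this feedback. The first shows that $N$ rarely falls much more than $r$ below $R$, even during a window of length $H$, however large $H$ is.

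\begin{lemma}\label{lem:low}
Let $y\ge1$.
\begin{enumerate}
\item[(i)] Under every policy, $\PP(N<R-yr)\le Ke^{-y/K}$.
\item[(ii)] Under every cancellation rule, $\PP(\min_{0\le t\le H}N(t)<R-yr)\le Ke^{-y/K}$.
\end{enumerate}
\end{lemma}

Since $\E[Z]=R$ and $Z=N-Q$, part (i) implies that under every policy
\begin{equation}\label{eq:Zdev}
\E[(Z-R)^+]=\E[(R-Z)^+]\le Kr+\E[Q].
\end{equation}

\begin{lemma}\label{lem:main}
Consider LRS under Assumption A. Fix $p\ge1$, and let $K$ and $R_0$ depend also on $p$. For $R\ge R_0$ and $y\ge1$, the following hold with probability at least $1-Ky^{-p}$.
\begin{enumerate}
\item[(i)] With $L=H$,
\begin{equation}\label{eq:star}
V(s,u)\ge R+\min\Bigl\{R^{3/4},\ \frac{r(u-s)}{8L}-yr\Bigl(1+\frac{|u|}{L}\Bigr)^{1/4}\Bigr\}\qquad\text{for all }s\le u\le0.
\end{equation}
In particular, $Z(u)\ge R-yr(1+|u|/H)^{1/4}$ for all $u\le0$.
\item[(ii)] $N(0)\le R+Ky^8rH$, and $N(t)\le R+r$ for some $t\in[-Ky^8H,0]$.
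\end{enumerate}
Moreover, the probability that $N\ge c$ somewhere in $[-2R^{17},0]$ is at most $KR^{-p}$.
\end{lemma}

When $T$ is small, these bounds can be inserted in \eqref{eq:path} again to reach the finer scale $h$. For $n\ge1$ define $v_n\in[T,nT]$ by $R\,G(v_n)=nh$, and put
\begin{equation}\label{eq:Qn}
Q_n=\max_{0\le v\le v_n}\{N(0)-N(-v)-C(-v,0)\}.
\end{equation}
By Lemma~\ref{lem:path}, $0\le Q_n\le Q(0)$ under every cancellation rule.

\begin{lemma}\label{lem:local}
Consider LRS under Assumption A, with $R\ge R_0$. Then $\E[Q^2]\le Kq^2$. If $n^{10}T\le1$, then $\PP(Q(0)\ne Q_n)\le K/n$.
\end{lemma}

Lemmas~\ref{lem:stable}--\ref{lem:local} are proved in \ref{app:A}.

\section{Performance measures}\label{sec:perf}

The incomplete batch contains $(b-1)/2$ jobs on average. Let $C_b$, $C_s$ and $C_i$ be the power drawn by a busy, a setup and an idle server. By Little's law, the mean response time and the mean power consumption of \cite{source} are
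\[
\E[W]=1+\frac{b-1}{2\lambda}+\frac{\E[Q]}{R},\qquad Cost=C_bR+C_s\E[Y]+C_i\E[I].
\]
Thus the policy affects these measures, and their product, only through the three terms of the overhead. Under LRS, $I=0$. The results of this section and the next are proved in \ref{app:B}.

\subsection{Bounds for every setup distribution}

\begin{theorem}\label{th:order}
Consider LRS under Assumption A, with $R\ge R_0$. Then
\[
K^{-1}\sqrt{RT\max(T,1)}\ \le\ 1+\E[Q]\ \le\ K\sqrt{RT\max(T,1)},
\]
and $\E[Q]-1\le\E[Y]\le\E[Q]$.
\end{theorem}

Note that $T$ is determined by the restriction of $F$ to $[0,T]$. The order of the delay and of the wasted power is therefore decided by the left tail of the setup distribution.

\subsection{Exact asymptotics}

Let $B$ be a standard Brownian motion and
\[
\Gamma=\max_{v\ge0}\{\sigma B(Rv)-R\,G(v)\}.
\]
Write $d_1$ for the Wasserstein distance between the laws of two random variables, that is, the least mean absolute difference over all couplings.

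\begin{theorem}\label{th:limit}
Consider a sequence of LRS systems satisfying Assumption A with common $\bar\rho$ and $\delta$. The parameters $\lambda$, $b$, $c$ and $F$ may all vary. If $T\to0$ and $RT\to\infty$, then $\E[\Gamma]/h$ is bounded away from zero and infinity, and
\[
d_1(Q/h,\Gamma/h)\to0,\qquad \E[Q]\sim\E[Y]\sim\E[\Gamma].
\]
The hypotheses hold when $c\to\infty$ with $R/c\in(0,1)$ and $F$ fixed, provided that $F(t)>0$ for all $t>0$.
\end{theorem}

\subsection{Comparison with other policies}

\begin{theorem}\label{th:opt}
\begin{enumerate}
\item[(i)] Along any sequence of parameters as in Theorem~\ref{th:limit}, every choice of cancellation rules satisfies $\liminf\E[Q]/\E[\Gamma]\ge1$.
\item[(ii)] Every policy that starts on average at most $R$ setups per unit time satisfies $1+O\ge K^{-1}\sqrt{R\min(T,1)}$.
\item[(iii)] If $F$ has a density whose hazard rate is at most $\eta$, then every blind policy satisfies $1+O\ge K^{-1}\sqrt{R/\max(\eta,1)}$.
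\end{enumerate}
Parts (ii) and (iii) do not need Assumption A.
\end{theorem}

Part (ii) covers the delayoff policies of \cite{source} and the policy that keeps a fixed number of servers on. Under the hypotheses of Theorem~\ref{th:order} and for $T\le1$, it shows that none of them improves on the value of $1+O$ under LRS by more than a constant factor.

\section{Examples}\label{sec:ex}

In this section, the \emph{many-server limit} means $c\to\infty$ with $b$, $R/c\in(0,1)$ and the setup distributions fixed. Assumption A then holds for large $c$.

\subsection{Effect of the setup time distribution}

\begin{corollary}\label{cor:power}
Consider LRS in the many-server limit. If $F(t)\sim\gamma t^a$ as $t\downarrow0$, with $a,\gamma>0$, then
\[
\E[Q]\sim\Bigl(\frac{(a+1)\,\sigma^{2a+2}R^a}{\gamma}\Bigr)^{1/(2a+1)}\E\Bigl[\max_{x\ge0}\{B(x)-x^{a+1}\}\Bigr].
\]
For $a=1$ this is $\kappa(\sigma^4R/\gamma)^{1/3}$, with $\kappa$ as in \eqref{eq:airy}. If $F$ vanishes near zero, then $\E[Q]=\Theta(\sqrt R)$.
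\end{corollary}

Table~\ref{tab} lists the four families considered in \cite{source}. A proper hyperexponential distribution with weights $p_i$ and rates $\alpha_i$ has $\sum_ip_i\alpha_i>1/\beta$, by Jensen's inequality. Hence, for all large $c$, delay and power consumption under LRS decrease down the table. This is the ordering reported in \cite{source} for $c=20$.

\begin{table}[htbp]
\centering
\caption{LRS in the many-server limit. All four distributions have mean $\beta$.}
\label{tab}
\begin{tabular}{ll}
\toprule
Setup distribution & $\E[Q]$ and $\E[Y]$\\
\midrule
Deterministic & $\Theta(R^{1/2})$\\
Erlang with $k\ge2$ phases & $\Theta(R^{k/(2k+1)})$\\
Exponential & $\sim\kappa\,(\sigma^4R\beta)^{1/3}$\\
Hyperexponential & $\sim\kappa\,(\sigma^4R/\sum_ip_i\alpha_i)^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

The next result identifies the notion of variability behind this ordering. Primes refer to a second LRS system that differs only in its setup distribution.

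\begin{corollary}\label{cor:var}
\begin{enumerate}
\item[(i)] Suppose that $\E[(t-S')^+]\ge\E[(t-S)^+]$ for all $t$. This holds if $S'$ is larger than $S$ in the convex order, or stochastically smaller. Under Assumption A with $R\ge R_0$, we have $1+\E[Q']\le K(1+\E[Q])$. If also $\PP(S'\le t)>0$ for all $t>0$, then $\limsup\E[Q']/\E[Q]\le1$ in the many-server limit.
\item[(ii)] There are $S$ and $S'$ with the same mean, with the coefficient of variation of $S$ arbitrarily small and that of $S'$ arbitrarily large, such that $\E[Q']/\E[Q]\to\infty$ in the many-server limit.
\end{enumerate}
\end{corollary}

\subsection{Effect of knowing the remaining setup times}

For exponential setups in the many-server limit, LRS has overhead $\Theta(c^{1/3})$. By Theorem~\ref{th:opt}(iii), every blind policy has overhead $\Omega(c^{1/2})$. The latter bound applies to the fixed-batch Markov chains solved in \cite{source}, with or without delayoff. Thus the literal LRS rule outperforms those chains by a factor at least of order $c^{1/6}$.

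Theorem~\ref{th:order} also shows where the cube-root law ends. For exponential setups, $G(t)$ is within constant factors of $\min(t^2/\beta,t)$. Solving \eqref{eq:T} gives, for $c=\infty$, $R\ge R_0$ and every $\beta>0$,
\[
1+\E[Q]=\Theta\bigl(1+(R\beta)^{1/3}+R^{1/4}\beta^{1/2}\bigr)
\]
with absolute constants. The last term takes over when $\beta$ exceeds $\sqrt R$.

\section{Conclusions}\label{sec:concl}

Under Assumption A and for large offered load, the delay and wasted power of the LRS rule are governed by the selection time, which depends only on the left tail of the setup distribution. When this time lies well between the interarrival time of batches and the service time, we obtained the limit law of the queue and showed that LRS is an asymptotically optimal cancellation rule. The benefit of variability seen in \cite{source} is explained by the convex order and does not extend to the coefficient of variation.

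The cube-root law requires known remaining times, independent setup draws and immediate cancellation. We have not optimized the constants in Theorem~\ref{th:order}, and we make no claim about the accuracy of Theorem~\ref{th:limit} for small farms. We have not treated exact constants when $T$ stays away from zero, utilization tending to one, or noisy estimates of the remaining times.

\appendix

\section{Proofs of Sections \ref{sec:model} and \ref{sec:path}}\label{app:A}

\subsection{Proof of Lemma \ref{lem:stable}}
\begin{proof}
Start empty, and consider $N$ plus the sum of the remaining setup times. Services and setups reduce this quantity at mean rate $Z+Y=M$, and cancellations do not increase it. Hence
\[
\int_0^t\E[M(u)]\,du\le Rt+\beta\,\E[\text{number of setups started by }t].
\]
If $c=\infty$, the right side is at most $R(1+\beta)t$. If $c<\infty$, it is at most $Rt+\lambda\beta\int_0^t\PP(N(u)<c)\,du$, so that $(c+\lambda\beta)\int_0^t\PP(N(u)<c)\,du\ge(c-R)t$. In both cases there is an integer $n_0\le c$ for which the time average of $\PP(N(u)<n_0)$ is bounded away from zero.

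Take any state with $N<n_0$ at time $0$, and let $t_0=2+2\beta$. The following event has probability bounded below uniformly in the state: the next batch is formed by time $1$ and has mark at most $2\beta$, no further job arrives by $t_0$, and $\Pi$ has at least $n_0$ points in $(t_0-1,t_0]\times(0,1]$. On this event the new batch starts a setup, which cannot be cancelled while $Z=0$. So some server is busy at a moment between the formation of the batch and $t_0-1$. From then on $Z\ge1$ as long as $N\ge1$, and the system is empty at $t_0$.

The system is therefore empty for a positive fraction of time. Empty periods have mean $1/\lambda$, so the mean cycle length is finite.
\end{proof}

\subsection{Proof of Lemma \ref{lem:path}}
\begin{proof}
A server that is busy at $t$ either was busy or in setup at $s$, or has completed a setup started after $s$. This gives $Z(t)\le V(s,t)$.

Now consider LRS. If $Y(t)=0$, then $Z(t)=V(t,t)$. Otherwise call a setup \emph{late} if it is scheduled to end after $t$. Let $[a,t]$ be the maximal interval ending at $t$ on which some late setup is always in progress. It is bounded, by Lemma~\ref{lem:stable}. Choose $s<a$ so that nothing happens in $[s,a)$. No setup in progress at $s$ is late.

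On $[a,t]$ the queue is nonempty, so no busy server switches off, and every cancellation removes a late setup. Hence the $M(s)$ servers that are busy or in setup at $s$ are all busy at $t$. So are the $C^*(s,t)$ further servers that start a setup after $s$ that is not late. Thus $Z(t)\ge V(s,t)$.
\end{proof}

\subsection{Estimates for the input}

Let $J(s,t)$ and $A(s,t)$ count the jobs that arrive and the batches that are formed in $(s,t]$, so that $|A-J/b|\le1$. For $a\ge0$ put
\[
X_a(s,t)=J(s,t)/b-\Pi\bigl((s,t]\times(0,a]\bigr),\qquad X=X_R.
\]
Then
\begin{equation}\label{eq:comp}
\begin{aligned}
N(t)-N(s)&\ge X_a(s,t)-1&&\text{if }Z\le a\text{ on }[s,t),\\
N(t)-N(s)&\le X_a(s,t)+1&&\text{if }Z\ge a\text{ on }[s,t).
\end{aligned}
\end{equation}
The process $X_a$ has independent increments, mean $R-a$ and variance $a+R/b$ per unit time, and jumps of modulus at most one. For $|\theta|\le1$, the inequality $e^\theta\le1+\theta+\theta^2$ gives
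\begin{equation}\label{eq:mgf}
\log\E[e^{\theta X_a(0,1)}]\le\theta(R-a)+\theta^2(R+a).
\end{equation}
For $0<z\le R$, the maximal inequality with $\theta=-z/(2R)$ yields
\begin{equation}\label{eq:walk}
\PP\Bigl(\inf_{v\ge0}X_{R-z}(0,v)\le-x\Bigr)\le e^{-xz/(2R)}.
\end{equation}
The same holds for $X_{R-z}(-v,0)$, and with a stopping time in place of $0$.

Next let $\tilde Z=\min(Z,2R)$. Let $\tilde D(s,t)$ count the points $(u,x)$ of $\Pi$ with $s<u\le t$ and $x\le\tilde Z(u-)$, and put
\[
\Xi(s,t)=J(s,t)/b-\tilde D(s,t)-\int_s^t(R-\tilde Z(u))\,du.
\]
Then
\begin{equation}\label{eq:drift}
N(t)-N(s)\le1+\Xi(s,t)+\int_s^t(R-\tilde Z(u))\,du.
\end{equation}
For each $L\ge1/R$ and $y\ge1$, outside an event of probability $Ke^{-y/K}$,
\begin{equation}\label{eq:noise}
\Xi(s,0)\le y\sqrt{RL}\,(1+|s|/L)^{3/4}\qquad\text{for all }s\le0.
\end{equation}
Indeed, $\exp(\theta\Xi(s,t)-3R\theta^2(t-s))$ is a supermartingale in $t$ for $|\theta|\le1$. If \eqref{eq:noise} fails for some $s\in[-jL,-(j-1)L]$, then $\sup_{-jL\le t\le0}|\Xi(-jL,t)|>\frac12yj^{1/4}\sqrt{RjL}$. Taking $\theta=\pm(RjL)^{-1/2}$ bounds the probability of this by $2\exp(3-yj^{1/4}/2)$, and we sum over $j\ge1$.

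Finally, write $g=R\,G(t-s)$. We claim that
\begin{equation}\label{eq:C}
\PP(C(s,t)\le g/4)\le2e^{-g/5},\qquad \E[2^{C(s,t)}]\le e^{1+2g},\qquad \E[(C(s,t)-g)^2]\le K(1+g).
\end{equation}
Given the arrivals, $C(s,t)$ is a sum of independent indicators with mean $\int_{(0,t-s]}A(s,t-x)\,dF(x)$. Whatever the size of the incomplete batch at $s$, this mean is within $1$ of
\[
\xi=b^{-1}\sum_\tau F(t-\tau),
\]
where $\tau$ runs over the job arrival times in $(s,t]$. The Poisson sum $\xi$ has mean $g$ and variance at most $g$, which proves the third bound. With $\phi(\theta)=e^\theta-1$, convexity gives $\E[e^{\theta\xi}]\le e^{\phi(\theta)g}$ for all real $\theta$. Hence $\E[e^{\theta C(s,t)}]\le\exp\bigl(|\phi(\theta)|+\phi(\phi(\theta))g\bigr)$. The choices $\theta=-1$ and $\theta=\log2$ give the first two bounds.

\subsection{Proof of Lemma \ref{lem:low}}
\begin{proof}
We may assume $yr\le R$.

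(i) Put $z=yr/2$ and suppose that $N(0)<R-2z$. Let $s=\sup\{t\le0:N(t)\ge R-z\}$. This is finite, since otherwise \eqref{eq:comp} gives $N(0)\ge X_{R-z}(t,0)-1\to\infty$ as $t\to-\infty$. We have $N(s)\ge R-z-1$, and $Z\le N<R-z$ on $[s,0)$. Hence $X_{R-z}(s,0)\le2-z$. By \eqref{eq:walk}, this has probability at most $\exp(-y^2/8+y/2)$.

(ii) Suppose first that $H=1$. Applying \eqref{eq:comp} from the last time at which $N\ge R$, or from time $0$ if there is none, gives
\[
\min_{0\le t\le1}N(t)\ge\min(N(0),R)-2-2\sup_{0\le t\le1}|X(0,t)|.
\]
By \eqref{eq:mgf} with $\theta=\pm1/r$, the supremum exceeds $xr$ with probability at most $2e^{2-x}$. Together with (i), this proves the claim.

Now let $H=T>1$, so that $R\,G(T)=r$. Put $z=yr/4$. By (i) and \eqref{eq:C}, outside an event of probability $Ke^{-y/K}$ we have $N(0)\ge R-2z$ and $C(0,T)\le z$. Let $\tau$ be the first time $t\ge0$ with $N(t)<R-2z$, and suppose that $\tau\le T$. Then $N(\tau)\ge R-2z-1$. Lemma~\ref{lem:path} gives $Z\le N(\tau)+C(0,T)\le R-z$ on all of $[\tau,T]$. So $N$ can fall below $R-4z$ by time $T$ only if $\inf_{v\ge0}X_{R-z}(\tau,\tau+v)\le2-2z$. By \eqref{eq:walk}, this has probability at most $\exp(-y^2/16+y/4)$.
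\end{proof}

\subsection{Proof of Lemma \ref{lem:main}}
\begin{proof}
For finite $c$ put $\varepsilon=(1-\bar\rho)/2$, so that $c\ge R+2\varepsilon R$. Take $R_0$ so large that $\varepsilon R\ge R^{3/4}$.

\emph{Step 1: a deterministic bound.} We show that if \eqref{eq:star} and \eqref{eq:noise} hold for some $L\ge1$ and $y\ge1$, then statement (ii) holds with $L$ in place of $H$.

We may assume $N(0)>R+r$. Let $s_0=\sup\{t\le0:N(t)\le R+r\}$, which is finite by Lemma~\ref{lem:stable}. Put $w=1+|s_0|/L$ and $d=yw^{1/4}$. By \eqref{eq:path} and \eqref{eq:star}, $Z\ge R-dr$ on $[s_0,0]$.

Let $s_0+16dL\le u\le0$. For $s\le s_0$, \eqref{eq:star} gives $V(s,u)\ge R+r$. For $s_0\le s\le u$, we have $V(s,u)\ge M(s)\ge R+r$. Hence $Z(u)\ge R+r$, and
\[
\int_{s_0}^0(R-\tilde Z(u))\,du\le16dL(d+1)r-r|s_0|\le rL(32d^2+1-w).
\]
Since $N(s_0)\le R+r+1$, \eqref{eq:drift} and \eqref{eq:noise} give
\[
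0<N(0)-R-r\le rL(36y^2w^{3/4}-w).
\]
Thus $w\le(36y^2)^4$, and both claims follow.

\emph{Step 2: unlimited servers.} Let $x\ge1$. Recall that $R\,G(jH)\ge jr$ for $j\ge1$. By Lemma~\ref{lem:low}(ii), \eqref{eq:C} and union bounds, outside an event of probability $Ke^{-x/K}$ we have, for all integers $0\le i<j$,
\[
\min_{-jH\le t\le-(j-1)H}N(t)\ge R-xrj^{1/4},\qquad C(-jH,-iH)\ge\frac r4\,(j-i-xj^{1/4}).
\]
(The second inequality can fail only if $j-i>xj^{1/4}$, and then does so with probability at most $2e^{-(j-i)/5}$.)

Let $s\le u\le0$ and $\Delta=(u-s)/H$. Round $s$ and $u$ inwards to multiples of $H$ in $C(s,u)$. This gives
\[
N(s)+C(s,u)\ge R+\frac r4\Bigl(\Delta-2-5x(1+|s|/H)^{1/4}\Bigr).
\]
Now $(1+|s|/H)^{1/4}\le(1+|u|/H)^{1/4}+\Delta^{1/4}$ and $5x\Delta^{1/4}\le\Delta/2+Kx^2$. Taking $y=Kx^2$, we conclude that outside an event of probability $Ke^{-\sqrt y/K}$,
\begin{equation}\label{eq:star0}
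N(s)+C(s,u)\ge R+\frac{r(u-s)}{8H}-yr\Bigl(1+\frac{|u|}H\Bigr)^{1/4}\qquad\text{for all }s\le u\le0.
\end{equation}
This is valid for every $c$. For $c=\infty$ the left side is $V(s,u)$, so Step 1 completes the proof. From now on $c<\infty$ and $L_1=1+\beta$. Since $G(t)\ge t-\beta$, we have $H\le L_1\le R^{1/2-\delta}$.

\emph{Step 3: a rough bound for finite $c$.} Write $w_s=1+|s|/L_1$. We claim that outside an event of probability $Kx^{-p}$, for all $s\le u\le0$,
\begin{align}
N(s)&\ge R-xr\log(e+|s|),\label{eq:rough1}\\
V(s,u)&\ge R+R^{3/4}\qquad\text{if }u-s\ge xL_1w_s^{1/8}.\label{eq:rough2}
\end{align}
We may assume that $x$ exceeds a large constant. Then \eqref{eq:rough1} follows from Lemma~\ref{lem:low}(ii) and a union bound over unit intervals.

For \eqref{eq:rough2}, let $m=\lceil R/\bar\rho\rceil\le c$. Among the first $m$ batches formed after $s$, let $U(s,u)$ count those with $a_k+S_k>u$. The first $(m-N(s))^+$ batches after $s$ all start setups, so $V(s,u)\ge m-U(s,u)$. Since $(1-\varepsilon)m\ge R+\varepsilon R$, it suffices to show that $U(s,u)\le\varepsilon m$.

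Fix $j\ge1$ and put $z=xj^{1/8}$ and $\ell=zL_1$. Let $s\in[-jL_1,-(j-1)L_1]$ and $u\ge s+\ell$. Then $U(s,u)\le U(a,a+\ell)$, where $a$ is the later of $-jL_1$ and the last batch formation time up to $s$. The possible values of $a$ are stopping times, and their mean number is $1+RL_1$. For each of them, $U(a,a+\ell)>\varepsilon m$ requires that fewer than $bm$ jobs arrive in time $\ell/2$, or that more than $\varepsilon m$ of the $m$ marks exceed $\ell/2$. By the Chernoff and Markov inequalities, the conditional probability of this is at most
\[
e^{b(m-0.3R\ell)}+2^m(2/z)^{\varepsilon m}\le2z^{-\varepsilon R/2}
\]
for large $x$. Summing over $j$ gives $2(1+RL_1)\sum_j(xj^{1/8})^{-\varepsilon R/2}\le x^{-p}$ for $R\ge R_0$. This proves the claim.

If $u-s<xL_1w_s^{1/8}$, then $w_s\le w_u+xw_s^{1/8}$, and so $w_s\le4x^2w_u$. For such pairs we use $V(s,u)\ge M(s)$, \eqref{eq:rough1} and $\log(e+|s|)\le K\log(eL_1)w_s^{1/8}$. Together with \eqref{eq:rough2}, this gives, for every $L\in[1,L_1]$ and all $s\le u\le0$,
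\begin{equation}\label{eq:star1}
V(s,u)\ge R+\min\Bigl\{R^{3/4},\ \frac{r(u-s)}{8L}-Kx^2\,\frac{L_1}{L}\log(eL_1)\,r\Bigl(1+\frac{|u|}L\Bigr)^{1/8}\Bigr\}.
\end{equation}

\emph{Step 4: the level $c$ is rarely reached.} Take $L=L_1$ and $x=R^{\delta/32}$ in \eqref{eq:star1}. Then \eqref{eq:star} holds with $L=L_1$ and $y=Kx^2\log(eL_1)$. Step 1 gives
\[
N(0)\le R+KR^{1-\delta/2}(\log R)^8\le R+\varepsilon R.
\]
The exponent $p$ in Step 3 is arbitrary, so the exceptional probability is smaller than any fixed power of $1/R$. The same is true of $\PP(A(0,1/r)\ge\varepsilon R)\le e^{1+2r-\varepsilon R}$. Stationarity and a union bound over a grid of mesh $1/r$ prove the last assertion of the lemma.

\emph{Step 5: conclusion for finite $c$.} By Step 1, it remains to prove \eqref{eq:star} with $L=H$. For $R\ge R_0$, the coefficient $Kx^2(L_1/H)\log(eL_1)$ in \eqref{eq:star1} is at most $x^2R$. If $y\ge R^2$, use \eqref{eq:star1} with $x=y^{1/4}$.

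If $y<R^2$, take $x=\sqrt R$ and distinguish three cases. For $|u|\ge R^{17}$, \eqref{eq:star1} implies \eqref{eq:star}, because $R^2\le(1+|u|/H)^{1/8}$. For $|u|<R^{17}$ and $|s|>2R^{17}$, \eqref{eq:rough2} applies. For $|s|\le2R^{17}$, Step 4 gives $V(s,u)=N(s)+C(s,u)$, and \eqref{eq:star0} applies. In all cases the exceptional probability is at most $Ky^{-p}$, if Steps 3 and 4 are used with $4p$ in place of $p$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}
\begin{proof}
Use Lemma~\ref{lem:main} with $p=60$, and let $y$ exceed a large constant. On the event of that lemma, $Q(0)\le Ky^8rH$. This is at most $Ky^{28}q$ if $T\ge1$. The same holds if $y^{-40}<T<1$, because then $r=h/\sqrt T$.

Suppose that $T\le y^{-40}$. Then $H=1$, and $y\le R^{1/40}$ since $RT\ge1$. We also require that $N<c$ on $[-R,0]$, that \eqref{eq:noise} holds with $L=T$, and that $C(-jT,0)\ge jh/4$ for all integers $j\ge y$. By Lemma~\ref{lem:main} and \eqref{eq:C}, the total exceptional probability remains at most $Ky^{-60}$. The last requirement gives $C(-vT,0)\ge(v-2y)h/4$ for all $v\ge0$.

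Let $s=-vT$ attain the minimum in \eqref{eq:path} for $t=0$. Then
\[
V(s,0)=Z(0)\le N(0)\le R+Ky^8r<R+R^{3/4},
\]
so \eqref{eq:star} forces $|s|\le Ky^8\le R$. It follows that $Q(0)=N(0)-N(s)-C(s,0)$, and that $Z\ge R-Ky^3r$ on $[s,0]$. Since $r|s|=\sqrt T\,hv$ and $Ky^3\sqrt T\le1/8$, \eqref{eq:drift} gives
\[
N(0)-N(s)\le1+yh(1+v)^{3/4}+hv/8.
\]
Therefore
\[
0\le Q(0)\le h\bigl(3y(1+v)^{3/4}-v/8\bigr).
\]
This implies $v\le Ky^4$, and hence
\begin{equation}\label{eq:fine}
Q(0)+C(s,0)=N(0)-N(s)\le K_1y^4h
\end{equation}
for a constant $K_1\ge1$. We have shown in all cases that $\PP(Q>Ky^{28}q)\le Ky^{-60}$, so $\E[Q^2]\le Kq^2$.

For the second assertion we may assume that $n$ is large. Take $y=(n/(8K_1))^{1/4}$, so that $T\le y^{-40}$. By \eqref{eq:fine}, $C(s,0)\le nh/8$. By \eqref{eq:C}, $C(-v_n,0)>nh/4$ outside an event of probability $2e^{-n/5}$. When both hold, $|s|\le v_n$ and $Q(0)=Q_n$.
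\end{proof}

\section{Proofs of Sections \ref{sec:perf} and \ref{sec:ex}}\label{app:B}

\subsection{Proof of Theorem \ref{th:opt}(ii) and (iii)}
\begin{proof}
Assume $O<\infty$. Let $v\le1$, and let $U$ be the number of setups completed in $(0,v]$. Since $Z(v)\le Z(0)+I(0)+U$,
\[
N(v)-N(0)\le Q(v)+I(0)+U.
\]
On the other hand, $N(v)-N(0)$ is at least $X(0,v)-1$ minus the number of points $(t,x)$ of $\Pi$ with $0<t\le v$ and $R<x\le Z(t-)$. By \eqref{eq:Zdev}, that number has mean at most $v(Kr+\E[Q])$. Hence
\[
\E[X(0,v)^+]\le1+2\E[Q]+\E[I]+\E[U]+Krv.
\]
The variable $X(0,v)$ is centered with variance $\sigma^2Rv$. For $Rv\ge1$, its fourth moment is at most $4(\sigma^2Rv)^2$, and H\"older's inequality gives $\E[X(0,v)^+]\ge\sqrt{Rv}/4$. So there is an absolute constant $v_0\le1/256$ such that
\begin{equation}\label{eq:lower}
\sqrt{Rv}/8\le1+2\E[Q]+\E[I]+\E[U]\qquad\text{for }v\le v_0.
\end{equation}
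For $Rv<1$ this inequality is trivial.

In (ii), take $v=v_0\min(T,1)$. A setup counted by $U$ was either in progress at time $0$ or started later. So $\E[U]\le\E[Y]+R\,G(v)\le\E[Y]+v_0h$. Since $\sqrt{Rv}=\sqrt{v_0}\,h$, \eqref{eq:lower} gives $1+2O\ge\sqrt{v_0}\,h/16$.

In (iii), each setup in progress ends with intensity at most $\eta$ given the observed history. So $\E[U]\le\eta v\E[Y]$, and we take $v=v_0/\max(\eta,1)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:order}}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:local} and $q\ge1$. For finite $c$, we have $Q-Y=(N-c)^+\le Q\,\mathbf 1\{N>c\}$ and $q\le R$. The Cauchy--Schwarz inequality and the last assertion of Lemma~\ref{lem:main} give $\E[Q-Y]\le1$.

LRS starts at most one setup per batch and has $O\le2\E[Q]$. Thus Theorem~\ref{th:opt}(ii) gives the lower bound when $T\le4096$. Let $T>4096$.

Apply Lemma~\ref{lem:main} with a fixed large $y$. There is a constant $k\ge2$ such that the stopping time
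\[
\tau=\inf\{t\ge-kT:\ N(t)\le R+r,\ Z(t)\ge R-kr\}
\]
satisfies $\PP(\tau\le0)\ge1/2$. Enlarge $R_0$ so that $r\ge\max(8,2k)$.

Let $\tau'$ be the first time from $\tau$ on at which $N\le R-2r$. Whenever $Z$ decreases, its new value equals $N$. Hence $Z\ge R-kr$ on $[\tau,\tau')$. By \eqref{eq:comp}, the event $X_{R-kr}(\tau,\tau+1)\le-4r$ implies $\tau'\le\tau+1$. This increment is independent of the history up to $\tau$. It has mean $kr$, variance in $[R/2,2R]$, and jumps of modulus at most one. By the central limit theorem, the event has probability at least some $p_0=p_0(k)>0$ for $R\ge R_0$. Therefore $\PP(\tau'\le1)\ge p_0/2$.

Condition on the history up to $\tau'$. The mean of $C(\tau',\tau'+T/8)$ is at most $R\,G(T/8)+1\le r/4$, so this count exceeds $r$ with probability at most $1/4$. By Kolmogorov's inequality,
\[
X_{R-r}(\tau',\tau'+v)\ge rv-rT/64\qquad\text{for all }v\le T/8,
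\]
except with probability $1024/T\le1/4$.

Outside these two exceptional events, Lemma~\ref{lem:path} gives $Z\le N(\tau')+r\le R-r$ on $[\tau',\tau'+T/8]$. For $T/16\le v\le T/8$, \eqref{eq:comp} then gives
\[
Q(\tau'+v)\ge N(\tau'+v)-N(\tau')-r\ge rv-rT/64-1-r\ge rT/32.
\]
When $\tau'\le1$, these times lie in $[-kT,T]$. By stationarity,
\[
(k+1)T\,\E[Q]=\E\Bigl[\int_{-kT}^TQ(t)\,dt\Bigr]\ge\frac{p_0}4\cdot\frac T{16}\cdot\frac{rT}{32}.
\]
Hence $\E[Q]\ge rT/K=q/K$.
\end{proof}

\subsection{Proof of Theorem \ref{th:limit} and Theorem \ref{th:opt}(i)}
\begin{proof}
Here $h=\sqrt{RT}\to\infty$. Put $g(x)=R\,G(xT)/h$ and $x_n=v_n/T\le n$. Then $g(1)=1$, $g(x_n)=n$, and $g(x)\ge x$ for $x\ge1$. By Brownian scaling we may write
\[
\Gamma/h=\max_{x\ge0}\{\sigma B(x)-g(x)\}.
\]
This lies between $(\sigma B(1)-1)^+$ and $1+\max_{x\ge0}\{\sigma B(x)-x\}$. Since $1\le\sigma^2\le2$, its mean is bounded away from zero and its second moment is bounded.

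Let $\Gamma_n/h$ be the maximum over $x\le x_n$. For $x>x_n$ we have $g(x)\ge(n+x)/2$, so $\PP(\Gamma\ne\Gamma_n)\le e^{-n/4}$. Hence
\begin{equation}\label{eq:trunc}
\E[\Gamma-\Gamma_n]\le Khe^{-n/8}.
\end{equation}

Fix $n$ and put $Q_n^\circ=\sup_{v\le v_n}\{X(-v,0)-R\,G(v)\}$. We compare $Q_n^\circ$ first with $\Gamma_n$ and then with $Q_n$.

The process $x\mapsto X(-xT,0)/h$ has centered stationary independent increments, variance $\sigma^2x$, and jumps of modulus at most $1/h$. Pass to any subsequence along which $\sigma$ converges. By the functional central limit theorem and Skorokhod's representation, the process can be coupled with $\sigma B$ so that their uniform distance on $[0,n]$ tends to zero. By Doob's $L^2$ inequality, it also tends to zero in mean. The map $f\mapsto\sup_{x\le x_n}\{f(x)-g(x)\}$ is $1$-Lipschitz for every $g$. Hence, along the whole sequence,
\begin{equation}\label{eq:fclt}
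d_1(Q_n^\circ/h,\Gamma_n/h)\to0.
\end{equation}

Now take any cancellation rule. For $v\le v_n$, the quantity $|N(0)-N(-v)-X(-v,0)|$ is at most one plus the number of points of $\Pi$, with times in $(-nT,0]$, that lie between the graph of $Z$ and the level $R$. By \eqref{eq:Zdev}, this number has mean at most $2nT(Kr+\E[Q])$. Note that $Tr=\sqrt T\,h=o(h)$.

Both $C(-v,0)$ and $R\,G(v)$ are nondecreasing in $v$. Compare them at the points where $R\,G$ equals $inh/k$, for $1\le i\le k=\lceil h^{1/4}\rceil$. By \eqref{eq:C},
\[
\E\Bigl[\sup_{v\le v_n}|C(-v,0)-R\,G(v)|\Bigr]\le nh/k+Kk\sqrt{nh}=o(h).
\]
Combining these estimates gives
\begin{equation}\label{eq:open}
\E[|Q_n-Q_n^\circ|]\le o(h)+2nT\,\E[Q].
\end{equation}
Since $Q(0)\ge Q_n$, \eqref{eq:fclt} and \eqref{eq:open} yield $(1+2nT)\E[Q]\ge\E[\Gamma_n]-o(h)$. Take the limit along the sequence, and then let $n\to\infty$ using \eqref{eq:trunc}. This proves Theorem~\ref{th:opt}(i).

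Under LRS, Lemma~\ref{lem:local} gives $\E[Q]\le Kh$. With the Cauchy--Schwarz inequality, it also gives $\E[Q(0)-Q_n]\le Kh/\sqrt n$ once $n^{10}T\le1$. By \eqref{eq:trunc}--\eqref{eq:open},
\[
\limsup d_1(Q/h,\Gamma/h)\le K/\sqrt n\qquad\text{for every }n.
\]
Thus the distance tends to zero and $\E[Q]\sim\E[\Gamma]$. Theorem~\ref{th:order} gives $\E[Y]\sim\E[Q]$.

Finally, let $F$ be fixed and positive on $(0,\infty)$, and let $R\to\infty$. Then \eqref{eq:T} forces $T\to0$. Also $h=R\,G(T)\le RT\,F(T)=h^2F(T)$, so $h\ge1/F(T)\to\infty$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:power} and \ref{cor:var}}
\begin{proof}
If $F(t)\sim\gamma t^a$, then $G(t)\sim\gamma t^{a+1}/(a+1)$, and \eqref{eq:T} gives $h\sim((a+1)R^a/\gamma)^{1/(2a+1)}$. Moreover $g(x)\to x^{a+1}$ locally uniformly, while $g(x)\ge x$ for $x\ge1$. By dominated convergence and Brownian scaling,
\[
\frac{\E[\Gamma]}h\to\E\Bigl[\max_{x\ge0}\{\sigma B(x)-x^{a+1}\}\Bigr]=\sigma^{\frac{2a+2}{2a+1}}\,\E\Bigl[\max_{x\ge0}\{B(x)-x^{a+1}\}\Bigr].
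\]
For $a=1$ the last expectation is $2^{-1/3}\kappa$. Now apply Theorem~\ref{th:limit}. If $F$ vanishes near zero, then $T$ converges to the positive left endpoint of its support, and Theorem~\ref{th:order} applies. This proves Corollary~\ref{cor:power}.

The hypothesis of Corollary~\ref{cor:var}(i) gives $\E[S']\le\E[S]$, so Assumption A carries over to the primed system. It also gives $T'\le T$, and the first claim follows from Theorem~\ref{th:order}. For the second claim, suppose first that $F$ is positive on $(0,\infty)$. Then Theorem~\ref{th:limit} applies to both systems, and $\Gamma'\le\Gamma$ on every Brownian path. Otherwise $\E[Q]=\Theta(\sqrt R)$, whereas $\E[Q']=o(\sqrt R)$.

For (ii), let $S$ be Erlang with $k$ phases and mean one, so that its coefficient of variation is $k^{-1/2}$. Let $S'\ge1/2$ have mean one and any prescribed variance. By Corollary~\ref{cor:power}, $\E[Q']/\E[Q]=\Theta(R^{1/(4k+2)})\to\infty$.
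\end{proof}

\end{document}
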